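\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\title{\LARGE \bf About strong string stability with noisy gap and speed sensors: a limit of nonlinear local control, and its removal by error-free communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback from absolute speed, as in time-headway control, is the standard cure for string instability. We ask whether this cure survives sensor errors. We consider $N$ double-integrator vehicles behind an undisturbed leader, without absolute position sensing. Finite-energy errors act on the inputs and on both the gap and the speed readings, and the outputs are the true gap and speed deviations. We prove that no causal controller with a fixed sensing range is $(L_2,\ell_2)$ string stable: the amplification grows at least like $(\ln N)^{1/3}$. The controllers may be nonlinear, time-varying, heterogeneous, bidirectional and tuned to $N$. They may also exchange arbitrarily coded messages within their range, provided the messages are subject to errors too and their energy counts in the output. In contrast, if each vehicle can pass $O(\ln N)$ real signals to its follower without error or delay, then a linear time-headway controller with a fractional-order correction has an amplification bounded independently of $N$, with the same noisy sensors. In the $(L_2,\ell_\infty)$ sense even centralized control fails: the best amplification over all causal controllers is of exact order $\sqrt{\ln N}$.
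\end{abstract}

\section{Introduction}\label{sec:intro}

A chain of automated vehicles is \emph{string stable} if small disturbances have small effects however long the chain is \cite{SH}. With relative measurements alone this is out of reach for large classes of linear controllers \cite{SPH,BH,MB}. The accepted remedy is to let each vehicle also measure its own speed, and to make its desired gap grow with that speed. This \emph{time-headway} policy keeps a single disturbance from being amplified \cite{KM}.

Farnam and Sarlette \cite{FS} asked whether time headway also gives the \emph{strong} forms of string stability, in which all the vehicles are disturbed. Their $(L_2,\ell_2)$ form sums energies over the chain, while their $(L_2,\ell_\infty)$ form takes the worst vehicle. They found that linear controllers of bounded DC gain fail the first form, and that a PD controller fails it only through the disturbance on the leader. They also stated a positive result for the second form. In \cite{FSuni} they showed that integral action removes the problem with the leader. These results assume exact sensors and concern the error with respect to the speed-dependent desired gap. Measurement errors, in particular on the absolute speed, are singled out in \cite{FS} as a matter left open.

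The underlying question is whether local measurements of gaps and speeds suffice to control an arbitrarily long chain. A frequency-domain argument cannot answer it negatively. Decentralized controllers can signal to each other through their own motion, and in such situations nonlinear laws can outperform all linear ones \cite{Wit}. The closest result that we know for nonlinear controllers is \cite{FSimp}. It rules out homogeneous local controllers with a fixed sampling period, even with perfect sensors and communication, but it requires that absolute speed is \emph{not} measured. Limits under stochastic disturbances and measurement noise have been obtained for linear networks \cite{BJMP,TS}, and noisy links have been studied for linear time-headway chains \cite{VGPM}. The positive result of \cite{BJ} relies on additional information, including a common reference speed profile.

The present paper answers the question when both types of sensors are subject to errors and the outputs are the true gap and speed deviations. The leader is undisturbed throughout, so the obstruction of \cite{FS} plays no role.
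\begin{itemize}
\item No local controller of fixed range is $(L_2,\ell_2)$ string stable (Theorem 1). We assume neither linearity, nor homogeneity, nor unidirectionality, nor any bound on gains or bandwidth. Noisy messages are allowed if their energy is counted in the output. The optimal local amplification has order between $(\ln N)^{1/3}$ and $\ln N$; we do not determine the exponent.
\item With error-free, instantaneous communication between consecutive vehicles, $(L_2,\ell_2)$ string stability is achievable (Theorem 2). Such communication thus does something that no processing of local sensor readings can replace.
\item No causal controller, even a centralized one, is $(L_2,\ell_\infty)$ string stable. The optimal amplification has order $\sqrt{\ln N}$ (Theorem 3).
\end{itemize}

The main step is the proof of Theorem 1. In \cite{FSimp}, information travels slowly because the controllers are sampled. Here it may travel infinitely fast, and we show that the \emph{disturbance} can slow it down. By spending a fraction $O(\rho)$ of the energy present in the chain, the disturbance imposes a mean delay of order $\rho\ln N$ per vehicle.

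Some ingredients are borrowed. Hiding a motion behind sensor errors is the analogue of the indistinguishability arguments used in clock synchronization \cite{FL,LLW}, which concern amplitude bounds and hold whatever is communicated. The halving step in Theorem 3 comes from online load balancing \cite{ANR}. Fractional-order control has been used for platoons in \cite{FM}, and approximating a fractional power with geometrically spaced poles is standard \cite{Ous}.

Section \ref{sec:setting} gives the model and the controller classes. Sections \ref{sec:imp} and \ref{sec:pos} contain the negative and the positive $(L_2,\ell_2)$ results, and Section \ref{sec:inf} treats the $(L_2,\ell_\infty)$ case.

\section{Problem Setting}\label{sec:setting}

\subsection{Model of the vehicle chain}

Vehicles $1,\dots,N$ follow a leader with index $0$. Let $x_i(t)$ be the deviation of vehicle $i$ from a nominal motion with constant speed and constant gaps. The leader follows this motion exactly, so $x_0\equiv0$, and
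\begin{equation}\label{eq:plant}
\ddot x_i=u_i+d_i,\qquad x_i(0)=\dot x_i(0)=0,\qquad i=1,\dots,N .
\end{equation}
The gap and speed deviations are
$$g_i=x_{i-1}-x_i,\qquad v_i=\dot x_i .$$
Units are fixed once and for all. Signals are defined for $t\ge0$ and are square integrable on bounded intervals. We write $\Vert\cdot\Vert$ for the $L_2$ norm in time. For a family $y=(y_i)$ of signals, $\Vert y\Vert_2^2=\sum_i\Vert y_i\Vert^2$ and $\Vert y\Vert_\infty=\max_i\Vert y_i\Vert$. The letter $C$ denotes absolute constants.

\subsection{Classes of controllers}

\noindent\textbf{Local controllers of range $m\ge1$.} Vehicle $j$ may emit a message $b_j(t)$ of any finite dimension, and its output is $p_j=(g_j,v_j,b_j)$. Vehicle $i$ obtains a reading of each output within its range, and applies
\begin{equation}\label{eq:local}
r_{ij}=p_j+\eta_{ij},\qquad (u_i,b_i)=\mathcal C_i\big((r_{ij})_j\big).
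\end{equation}
Here and below, pairs $(i,j)$ run over $1\le i,j\le N$ with $|i-j|\le m$, including $i=j$. Each $\mathcal C_i$ is an arbitrary causal map between signals with $\mathcal C_i(0)=0$. The disturbance on vehicle $i$ is $\nu_i=(d_i,(\eta_{ij})_j)$. A controller that uses sensors only has $b_j=0$.\vspace{2mm}

\noindent\textbf{Connected controllers.} The output is $p_j=(g_j,v_j)$, and vehicle $j$ measures
$$\hat g_j=g_j+n_j,\qquad \hat v_j=v_j+w_j .$$
These readings are shared without error or delay, so $u$ is an arbitrary causal function of all of them. The disturbance is $\nu_j=(d_j,n_j,w_j)$.\vspace{2mm}

In both classes we consider only \emph{well-posed} controllers: for every $\nu$ and every finite or infinite horizon, the closed loop has exactly one solution. In particular, the solution up to time $t$ depends only on $\nu$ up to time $t$. Actuator lags, delays and saturations can be absorbed in the controller.

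\subsection{Definitions of string stability}

We use the definitions of \cite{FS}, with the inputs and outputs just introduced.\vspace{2mm}

\noindent\textbf{Definition ($(L_2,\ell_a)$ String Stability, $a\in\{2,\infty\}$):} \emph{A family of controllers, one for each $N$, is $(L_2,\ell_a)$ string stable if to each $\epsilon>0$ corresponds a $\delta>0$, independent of $N$, for which $\Vert\nu\Vert_a\le\delta$ implies $\Vert p\Vert_a\le\epsilon$.}\vspace{2mm}

The \emph{amplification} of a controller at disturbance level $\delta>0$ is
$$\Gamma_a(\delta)=\delta^{-1}\sup\{\Vert p\Vert_a:\ \Vert\nu\Vert_a\le\delta\}.$$
For a linear controller it is the induced norm. String stability requires $\Gamma_a(\delta)$ to be bounded in $N$ for some $\delta$. Our lower bounds hold for each $\delta$ separately, even if the controller is designed for that $\delta$.\vspace{2mm}

\noindent\textbf{Remark 1 (choice of outputs):} With time headway $h>0$, the error studied in \cite{FS,FSuni} is $e_i=g_i-hv_i$. It can vanish while the gap and the speed oscillate widely together, whereas collisions depend on $g_i$. For fixed $h$, bounding $(g_i,v_i)$ is equivalent to bounding both $e_i$ and $g_i$. We make no impossibility claim about $e_i$ alone or $g_i$ alone.

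\section{Impossibility of $(L_2,\ell_2)$ string stability using local controllers}\label{sec:imp}

\noindent\textbf{Theorem 1:} \emph{There is an absolute constant $\kappa>0$ such that, for all $N\ge6$, $m\ge1$ and $\delta>0$, every local controller of range $m$ satisfies
$$1+\Gamma_2(\delta)\ \ge\ \kappa\, m^{-3/2}\,(\ln N)^{1/3}.$$
Hence no family of local controllers of fixed range is $(L_2,\ell_2)$ string stable.}\vspace{2mm}

The idea is to make all the followers drift, while biasing their speed readings so that the drift shows only in the first gap. The news must then travel down the chain. We delay it by occasionally \emph{cutting} the chain behind some vehicle, that is, by showing only zero readings to the vehicles further back for a while. A cut is cheap if the signals at that place are small. A bidirectional controller that noticed the cut could make them large, so the front part is shown a simulation of an uncut chain. The cuts are random, so the controller cannot prepare for them.

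Fix a controller and $\delta$, and assume that $\Gamma=\Gamma_2(\delta)$ is finite. Set
\begin{equation}\label{eq:par}
M=\lfloor N/2\rfloor-1,\quad J=\lfloor\log_2M\rfloor,\quad
\sigma=\frac{\delta}{150\sqrt m},\quad \rho=\frac{10^{-7}}{m^4(1+\Gamma)^2},\quad t_*=\frac{\rho JM}{2}.
\end{equation}
The drift is described by
$$\xi_0(t)=\sigma\,(Nt_*)^{-1/2}\min(t,t_*),\qquad\text{so that}\qquad \sqrt N\,\Vert\dot\xi_0\Vert=\sigma .$$

\subsection{Cuts and their price}

A \emph{cut} consists of an index $c\in\{1,\dots,M\}$, an interval $[\tau,\tau+\lambda]$ with $\lambda\in\{2,4,\dots,2^J\}$, and the following signals.
\begin{itemize}
\item An \emph{offset} $f_c$. It is absolutely continuous with $\dot f_c\in L_2$, vanishes on $[0,\tau]$, and satisfies
\begin{equation}\label{eq:fade}
f_c(t)=f_c(\tau+\lambda)\Big(1-\frac{t-\tau-\lambda}{\lambda}\Big)_+\qquad\text{for }t\ge\tau+\lambda .
\end{equation}
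\item A \emph{mask} $\zeta^c=(\zeta^c_{ij})$. It vanishes outside $[\tau,\tau+\lambda]$, and $\zeta^c_{ij}\equiv0$ unless exactly one of $i,j$ is at most $c$.
\end{itemize}
The \emph{price} of the cut is
\begin{equation}\label{eq:price}
P_c=\int_0^\lambda\Big[(1+a)\,\dot f_c(\tau+a)^2+\frac{f_c(\tau+a)^2}{1+a}\Big]da+\Vert\zeta^c\Vert_2^2 .
\end{equation}

A \emph{script} $S$ is a list of cuts with strictly increasing indices, where the first interval starts at $0$ and each further interval starts where the previous one ends. Let $\tau(S)$ be the total length of these intervals and $P(S)$ the total price. We call $S$ \emph{affordable} if $P(S)\le\sigma^2$. Put $f_c=0$ and $\zeta^c=0$ for indices without a cut, including $c=0$. The \emph{run} of $S$ is the solution, from zero initial conditions, of
\begin{equation}\label{eq:run}
\begin{aligned}
&\ddot\xi_i=u_i, && (u_i,b_i)=\mathcal C_i\big((r_{ij})_j\big),\\
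&r_{ij}=\tilde p_j+\textstyle\sum_c\zeta^c_{ij},\qquad && \tilde p_j=(\xi_{j-1}-f_{j-1}-\xi_j,\ \dot\xi_j,\ b_j).
\end{aligned}
\end{equation}
This is the closed loop \eqref{eq:plant},\eqref{eq:local} with $d=0$ and particular reading errors, so the run exists and is unique on every horizon. Note that $r_{jj}=\tilde p_j$. The reading errors in \eqref{eq:run} are large, but a small disturbance can produce the same readings. Let $G$ be the causal filter $1/(1+s)$.\vspace{2mm}

\noindent\textbf{Lemma 1:} \emph{Let $S$ be affordable. There is a disturbance with $\Vert\nu\Vert_2\le\delta$ under which the chain \eqref{eq:plant},\eqref{eq:local} has the same readings as the run of $S$, and $x_N=\xi_N-G\xi_0$. In particular these readings satisfy}
\begin{equation}\label{eq:rbound}
\Vert r\Vert_2^2\le3m(1+\Gamma)^2\delta^2 .
\end{equation}

\noindent\emph{Proof:} We spread each offset over the vehicles behind its cut. For $t\ge\tau$ let $K(t)=1+\min(t-\tau,\lambda)$ and
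$$z^c_{c+1+k}(t)=f_c(t)\,\big(1-k/K(t)\big)_+,\qquad k\ge0,$$
and let $z_j^c(t)=0$ if $j\le c$ or $t\le\tau$. Since $c+1+\lambda\le 2M+1<N$, we have $z^c_N=0$. Put
$$\mu^c_j=f_c\mathbf 1_{j=c+1}+z^c_{j-1}-z^c_j,\qquad V^c(t)=\big(\mu^c_j(t),\dot z^c_j(t)\big)_{j=1,\dots,N}.$$
Then $\mu^c_{c+1}=0$. At most $K+2$ of the pairs in $V^c(t)$ are nonzero, and each has norm at most $|\dot f_c|+2|f_c|/K$.

On $[\tau,\tau+\lambda]$ this gives $|V^c|^2\le24(K\dot f_c^2+f_c^2/K)$. These intervals do not overlap, so the corresponding parts of the $V^c$ have a sum of squared $L_2$ norm at most $24P(S)$.

The remaining part of $V^c$ lives on $(\tau+\lambda,\tau+2\lambda)$. Let $A_c=|f_c(\tau+\lambda)|$, so that $A_c^2=\int_\tau^{\tau+\lambda}2f_c\dot f_c\le P_c$. On this interval $V^c$ has at most $3\lambda$ nonzero pairs, each of norm at most $3A_c/\lambda$. Two such intervals with the same $\lambda$ are disjoint. The cuts that contribute in this way at a given time therefore have distinct dyadic lengths $\lambda_c$. Summing over these cuts,
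$$\Big|\sum_cV^c\Big|^2\le27\sum_{c,c'}\frac{A_c}{\sqrt{\lambda_c}}\frac{A_{c'}}{\sqrt{\lambda_{c'}}}
\sqrt{\frac{\min(\lambda_c,\lambda_{c'})}{\max(\lambda_c,\lambda_{c'})}}\le162\sum_c\frac{A_c^2}{\lambda_c},$$
because $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. The time integral is at most $162P(S)$. Altogether,
$\Vert\sum_cV^c\Vert\le(\sqrt{24}+\sqrt{162})\sigma\le18\sigma$.

Now add the drift. Let $z_j=-\xi_0+\sum_cz^c_j$ for $0\le j\le N$, and $\mu_j=f_{j-1}+z_{j-1}-z_j=\sum_c\mu^c_j$ for $j\ge1$. Over the indices $1,\dots,N$ we have $\Vert\mu\Vert_2\le18\sigma$ and $\Vert\dot z\Vert_2\le19\sigma$. For $j\ge1$ let
$$y_j=\tfrac{d}{dt}Gz_j=G\dot z_j=z_j-Gz_j,$$
and let $y_0=0$. Then $y_j(0)=0$, and both $\Vert y_j\Vert$ and $\Vert\dot y_j\Vert$ are at most $\Vert\dot z_j\Vert$. Keep the signals $u,b,r$ of the run and define
$$x_j=\xi_j+z_j-y_j,\qquad d_j=\dot y_j,\qquad \eta_{ij}=r_{ij}-p_j .$$
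Thus $x_0=0$ and $x_j=\xi_j+Gz_j$ for $j\geq 1$. These signals solve \eqref{eq:plant},\eqref{eq:local}, and $x_N=\xi_N-G\xi_0$. Moreover
$$p_j-\tilde p_j=(\mu_j+y_j-y_{j-1},\ y_j,\ 0),$$
so $\Vert p-\tilde p\Vert_2\le75\sigma$. Each output is read by at most $3m$ vehicles, and the sum of the masks has norm at most $\sigma$. Hence
$$\Vert\nu\Vert_2\le19\sigma+75\sqrt{3m}\,\sigma+\sigma\le150\sqrt m\,\sigma=\delta .$$
It follows that $\Vert p\Vert_2\le\Gamma\delta$, and $r_{ij}=p_j+\eta_{ij}$ gives \eqref{eq:rbound}. \hfill$\square$

\subsection{Cutting without being noticed}

Call a script $S$ \emph{ready at $c$} if all its cuts have index less than $c$ and, in its run, $r_{ij}=0$ on $[0,\tau(S)]$ for all $i\ge c$. By causality and $\mathcal C_i(0)=0$, the signals $u_i,b_i,\xi_i$ with $i\ge c$ then vanish on this interval too. The empty script is ready at $1$, and a script ready at $c$ is also ready at $c+1$. We measure the activity near $c$ in the run of $S$ by
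$$W_c(S)=15\Vert r_{cc}\Vert^2+\sum_{(i,j):\,i\le c<j}\Vert r_{ij}\Vert^2+\sum_{(i,j):\,j\le c<i}\Vert r_{jj}\Vert^2 .$$
In $\sum_cW_c$, each diagonal reading has weight at most $15+m^2$ and each other reading has weight at most $m$. By \eqref{eq:rbound}, every affordable script thus satisfies
\begin{equation}\label{eq:W}
\sum_{c=1}^MW_c(S)\le48m^3(1+\Gamma)^2\delta^2 .
\end{equation}

\noindent\textbf{Lemma 2:} \emph{Let $S$ be ready at $c\le M$, and let $S'$ be obtained by appending to $S$ any number of cuts with indices greater than $c$. For each $\lambda\in\{2,4,\dots,2^J\}$, one can append to $S$ a cut of index $c$ and length $\lambda$ so that the new script is ready at $c+1$. The prices $P_c(\lambda)$ of these cuts satisfy}
$$\sum_\lambda\frac{P_c(\lambda)}{\lambda}\le W_c(S').$$

\noindent\emph{Proof:} Let $\tau=\tau(S)$, and mark the run of $S'$ with primes. The runs of $S$ and $S'$ agree on $[0,\tau]$, so $\xi'_c=0$ there. Define $f_c=\xi'_c$ on $[0,\tau+\lambda]$, continued by \eqref{eq:fade}. On $[\tau,\tau+\lambda]$ define
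$$\zeta^c_{ij}=r'_{ij}\quad\text{for }i\le c<j,\qquad\qquad \zeta^c_{ij}=-r'_{jj}\quad\text{for }j\le c<i .$$

We claim that on $[0,\tau+\lambda]$ the new run is the following: vehicles $i\le c$ have the same readings, inputs, messages and positions as in the run of $S'$, while for $i>c$ all these signals are zero. This candidate satisfies the first line of \eqref{eq:run}. It has $\tilde p_j=\tilde p'_j=r'_{jj}$ for $j\le c$, and $\tilde p_j=0$ for $j>c$ by the choice of $f_c$. It remains to check the equation for $r_{ij}$. On $[0,\tau]$ the candidate is the run of $S$, and the new cut contributes nothing. On $(\tau,\tau+\lambda)$ the masks of $S$ vanish, and there are three cases.
\begin{itemize}
\item If $i,j\le c$, the masks appended in $S'$ vanish too, so $r'_{ij}=\tilde p_j'$ as required.
\item If $i,j>c$, both sides of the equation are zero.
\item Otherwise the equation holds by the definition of $\zeta^c$.
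\end{itemize}
The claim follows by uniqueness, and the new script is ready at $c+1$.

To bound the prices, note that for $a>0$,
$$\sum_{\lambda\ge a}\frac1\lambda\le\min\Big(1,\frac2a\Big)\le\frac3{1+a}.$$
With $F(a)=\xi'_c(\tau+a)$, the integrals in \eqref{eq:price} therefore contribute at most
$$3\int_0^\infty\Big[\dot F^2+\frac{F^2}{(1+a)^2}\Big]da\le15\int_0^\infty\dot F^2\,da\le15\Vert r'_{cc}\Vert^2 .$$
Here we used Hardy's inequality $\int_0^\infty F^2/a^2\le4\int_0^\infty\dot F^2$, valid since $F(0)=0$. As $\sum_\lambda1/\lambda\le1$, the masks contribute at most the two sums in $W_c(S')$. \hfill$\square$\vspace{2mm}

The logarithm originates here. Under the weights $1/\lambda$, the prices have a bound free of $J$, whereas the lengths add up to $\sum_\lambda\lambda/\lambda=J$.

\subsection{Random cuts along the chain}

\noindent\emph{Proof of Theorem 1:} Let $\lambda$ be a random variable with $\Pr(\lambda=2^k)=\rho2^{-k}$ for $k=1,\dots,J$, and $\lambda=0$ otherwise. Then $\Pr(\lambda=0)\ge1/2$.

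We define a random procedure $\mathcal A(c,S)$ by downward recursion on $c$. Its input is an affordable script $S$ that is ready at $c$. It returns a triple $(S^*,X,Y)$, where $X,Y\ge0$ and $S^*$ is an affordable script extending $S$ by cuts of index at least $c$. The call $\mathcal A(M+1,S)$ returns $(S,0,0)$. For $c\le M$ the steps are as follows.
\begin{enumerate}
\item Compute $(S',X',Y')=\mathcal A(c+1,S)$.
\item Draw $\lambda$ independently. If $\lambda=0$, return $(S',X',Y')$.
\item Otherwise take the cut of length $\lambda$ that Lemma 2 builds from $S$ and $S'$. Let $S''$ be $S$ with this cut appended if the result is affordable, and $S''=S$ if not. Compute $(S^*,X'',Y'')=\mathcal A(c+1,S'')$ with fresh randomness, and return $(S^*,\,P_c(\lambda)+X'',\,\lambda+Y'')$.
\end{enumerate}
The procedure only serves to select one disturbance in advance, and it has finitely many outcomes. We show three properties by downward induction on $c$; all are trivial for $c=M+1$.
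\begin{itemize}
\item[(a)] $Y$ is distributed as a sum of $M-c+1$ independent copies of $\lambda$.
\item[(b)] If $P(S)+X\le\sigma^2$, then $S^*$ is ready at $M+1$ and $\tau(S^*)=\tau(S)+Y$.
\item[(c)] $\mathbb E X\le2\rho\,\mathbb E\sum_{k=c}^MW_k(S^*)$.
\end{itemize}
For (a), the law of the third output at stage $c+1$ does not depend on the input script. So, given $\lambda$, the variable $Y-\lambda$ always has that law. For (b), the case $\lambda=0$ is the induction hypothesis. If $\lambda>0$, the assumption implies that the cut is appended and that $P(S'')+X''\le\sigma^2$, so the induction hypothesis applies to $S''$.

For (c), apply the induction hypothesis to the first call on the event $\lambda=0$, which is independent of that call. On the event $\lambda>0$, apply it to the second call, conditionally on $\lambda$ and on the first call. This gives
$$\mathbb EX\le\mathbb E\big[P_c(\lambda)\mathbf 1_{\lambda>0}\big]+2\rho\,\mathbb E\sum_{k>c}W_k(S^*).$$
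Since $\lambda$ is independent of $S'$, and $S^*=S'$ when $\lambda=0$, Lemma 2 yields
$$\mathbb E\big[P_c(\lambda)\mathbf 1_{\lambda>0}\big]\le\rho\,\mathbb EW_c(S')\le2\rho\,\mathbb E\big[W_c(S')\mathbf 1_{\lambda=0}\big]\le2\rho\,\mathbb EW_c(S^*).$$
This proves (c).

Now run $\mathcal A(1,\emptyset)$, and suppose first that $\rho J\ge16$. By (c), \eqref{eq:W} and \eqref{eq:par},
$$\mathbb EX\le96\rho\, m^3(1+\Gamma)^2\delta^2\le\sigma^2/4 ,$$
so $\Pr(X>\sigma^2)\le1/4$. By (a), $Y$ has mean $\rho JM=2t_*$ and variance at most $M\rho2^{J+1}\le2\rho M^2$. Chebyshev's inequality gives $\Pr(Y<t_*)\le8/(\rho J^2)\le1/2$. Hence some outcome has $X\le\sigma^2$ and $Y\ge t_*$. By (b), the run of its script has $\xi_N=0$ on $[0,t_*]$.

Under the disturbance that Lemma 1 associates with this script, $x_N=-G\xi_0$ on $[0,t_*]$. The $L_2$ norm of $\xi_0$ on this interval is $t_*\Vert\dot\xi_0\Vert/\sqrt3$, while $\Vert\xi_0-G\xi_0\Vert\le\Vert\dot\xi_0\Vert$. Since $t_*\ge8$ and $x_N=-\sum_ig_i$, we obtain
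$$\frac{t_*\sigma}{4\sqrt N}\le\Vert x_N\Vert\le\sqrt N\,\Vert g\Vert_2\le\sqrt N\,\Gamma\delta .$$
With $M\ge N/4$ this implies $\rho J\le4800\sqrt m\,(1+\Gamma)$. That inequality also holds if $\rho J<16$. Substituting $\rho$ gives, in both cases,
$$(1+\Gamma)^3\ge\frac{J}{4.8\cdot10^{10}\,m^{9/2}} .$$
For $N\ge6$, $J$ is at least a positive constant times $\ln N$, and the theorem follows. \hfill$\square$

\subsection{A logarithmic upper bound}

The bound of Theorem 1 cannot be improved to a power of $N$.\vspace{2mm}

\noindent\textbf{Proposition 1:} \emph{For $N\ge8$ let $\theta=1/\ln N$ and $H(s)=\big(\frac{s+1}{s+1/N}\big)^\theta$. The local controller $u_i=8(\hat g_i-H(s)\hat v_i)$, which uses only the vehicle's own readings $\hat g_i=g_i+n_i$ and $\hat v_i=v_i+w_i$, has $\Gamma_2\le C\ln N$.}\vspace{2mm}

\noindent\emph{Proof:} On the closed right half plane, $1\le|H|\le N^\theta<3$. The closed loop is
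$$x_i=T(x_{i-1}+\phi_i),\qquad 1/T=1+sH+s^2/8,\qquad\phi_i=n_i-Hw_i+d_i/8 .$$
In the open first quadrant both $sH$ and $s^2$ have positive imaginary part, and $1/T>0$ for $s\ge0$. So $T$ has no pole with positive real part. At $s=\mathrm j\omega$ with $\omega>0$, the argument of $H$ is $-\theta\varphi$, where $\varphi\in(0,\pi/2)$ and $\tan\varphi=(N-1)\omega/(1+N\omega^2)$. Since $\theta<1/2$, we have $\mathrm{Im}(sH)\ge\omega/\sqrt2$ and $\mathrm{Re}(sH)\ge\omega\sin(\theta\varphi)$. Therefore
$$|T|^{-2}\ge1+2\omega\sin(\theta\varphi)+\omega^2/4 .$$
For $1/N\le\omega\le1$ we have $\tan\varphi\ge(N-1)/(N+1)$. Hence $|T|^{-1}-1\ge\theta\omega/C$ for all $\omega\ge1/N$. The gain from $\phi$ to $v$ is thus at most
$$\sup_{\omega>0}\ \omega\sum_{k=1}^N|T|^k\le\sup_{\omega>0}\ \omega\min\Big(N,\frac1{|T|^{-1}-1}\Big)\le C\ln N .$$
For the gaps, use $g_i=(H+s/8)v_i-\phi_i$ when $\omega\le1$, and $g_i=(v_{i-1}-v_i)/s$ when $\omega\ge1$. \hfill$\square$

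\section{Satisfying $(L_2,\ell_2)$ string stability with error-free communication}\label{sec:pos}

With exact sensors, perfect communication lets each vehicle add up the gaps in front of it and track the leader \cite{FSuni}. With noisy sensors this sum amplifies the errors by a factor of order $N$. We use instead a correction in which slower signals are collected from further ahead.

Choose the time unit so that the desired headway is $h=2$. Any other $h>0$ follows by rescaling time, with constants that depend on $h$. Let $Z$ be the shift along the chain, $(Zy)_i=y_{i-1}$ with $y_0=0$, and let $q=1-Z$. We also regard $Z$ as a complex variable. A bounded analytic function $F(Z,s)=\sum_{k\ge0}F_k(s)Z^k$ on $\{|Z|<1,\ \mathrm{Re}\,s>0\}$ defines a causal operator that uses only the vehicle itself and its predecessors. By Parseval's identity in both variables, its $(L_2,\ell_2)$ gain is at most $\sup|F|$ for every $N$. With principal square roots, consider
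\begin{equation}\label{eq:ctrl}
u=48\big[\,\hat g-2\hat v+\alpha\,(\hat g+\hat v)\big],\qquad\alpha=\frac{\sqrt s}{\sqrt s+\sqrt q}.
\end{equation}
The term $\hat g-2\hat v$ is the measured time-headway error, and the correction $\alpha$ vanishes at $s=0$.\vspace{2mm}

\noindent\textbf{Theorem 2:} \emph{(a) The connected controller \eqref{eq:ctrl} has $\Gamma_2\le31$ for every $N$, and is thus $(L_2,\ell_2)$ string stable.}

\emph{(b) For each $N\ge2$ there is a linear connected controller with $\Gamma_2\le63$ in which each vehicle uses only its own readings and at most $C\ln N$ real signals, received from its predecessor without error or delay.}\vspace{2mm}

\noindent\emph{Proof:} (a) Both $s$ and $q$ have positive real part, so the angle between $\sqrt s$ and $\sqrt q$ is less than $\pi/2$. Hence $|\alpha|\le1$. The controller is thus a bounded causal operator. The loop is well posed, because the plant has arbitrarily small gain in a sufficiently strongly exponentially weighted $L_2$ norm. From $g=-qx$, $v=sx$ and the identity $\alpha q+(1-\alpha)s=\sqrt s\sqrt q$, we get
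\begin{equation}\label{eq:cl}
\Lambda x=\frac d{48}+(1+\alpha)n-(2-\alpha)w,\qquad\Lambda=\frac{s^2}{48}+s+q+\sqrt s\sqrt q .
\end{equation}
We claim that $|\Lambda|\ge\max(|s|,|q|)/6$. Let $\chi$ be one of $\sqrt s/\sqrt q$ and $\sqrt q/\sqrt s$, chosen with $|\chi|\ge1$. As $\mathrm{Re}\,\chi>0$,
$$|\chi+1/\chi+1|\ge\max(1,|\chi|-2)\ge|\chi|/3 .$$
This means that $|s+q+\sqrt s\sqrt q|\ge\max(|s|,|q|)/3$. For $|s|\le8$ the claim follows from $|s^2/48|\le|s|/6$. For $|s|\ge8$ it follows from $|q|\le2$ and $|1+s/48|\ge1$, which give $|\Lambda|\ge|s|-2-\sqrt{2|s|}\ge|s|/4$.

Thus $|q/\Lambda|$ and $|s/\Lambda|$ are at most $6$, and $\Gamma_2\le6\sqrt2\,\sqrt{48^{-2}+4+9}\le31$.

(b) We replace $q^{-1/2}$ by a rational function. On $N$ vehicles, the gain of $F$ is at most $\mathrm e$ times the supremum of $|F|$ over the smaller disc $|Z|\le\mathrm e^{-1/N}$; this follows by conjugating with $\mathrm{diag}(\mathrm e^{-i/N})$. On that disc $\mathrm{Re}\,q\ge1/(2N)$ and $|q|\le2$. Take a small $\varepsilon>0$ and start from
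$$q^{-1/2}=\frac1\pi\int_0^\infty\frac{t^{-1/2}}{q+t}\,dt,\qquad |q+t|\ge\max(|q|,t).$$
Cover $[\varepsilon^2/N,\varepsilon^{-2}]$ by consecutive intervals $[t_k,(1+\varepsilon)t_k]$, and discard the rest of the integral. On each interval replace $q+t$ by $q+t_k$. Each of these two operations changes the integral by at most $C\varepsilon|q|^{-1/2}$. We obtain
$$R(q)=\sum_k\frac{a_k}{q+t_k},\qquad a_k>0,\qquad\sqrt q\,R(q)=1+\Delta,\qquad|\Delta|\le C\varepsilon .$$
In \eqref{eq:ctrl}, replace $\alpha$ by
$$\tilde\alpha=\frac{\sqrt s\,R}{1+\sqrt s\,R}=\frac{\alpha(1+\Delta)}{1+\alpha\Delta}.$$
For small $\varepsilon$ the operator $\tilde\alpha-\alpha$ has gain at most $C\varepsilon$. The change therefore acts like an extra input disturbance, of norm at most $C\varepsilon(\Vert p\Vert_2+\Vert\nu\Vert_2)$ on every finite horizon. Fix $\varepsilon$ so that $31C\varepsilon\le1/2$. Then (a) gives $\Vert p\Vert_2\le63\Vert\nu\Vert_2$, and $R$ has $O(\ln N)$ terms.

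It remains to implement $y=\tilde\alpha\phi$, where $\phi=\hat g+\hat v$. This relation is equivalent to $y=\sqrt s\sum_ka_k\beta_k$ with $(q+t_k)\beta_k=\phi-y$. Starting from $\beta_{k,0}=0$, vehicle $i$ receives the signals $\beta_{k,i-1}$ and computes
$$y_i=\frac{\sqrt s}{1+R(1)\sqrt s}\,\sum_ka_k\frac{\beta_{k,i-1}+\phi_i}{1+t_k},\qquad\qquad
\beta_{k,i}=\frac{\beta_{k,i-1}+\phi_i-y_i}{1+t_k}.$$
The filter in the first formula is causal and stable. The vehicle passes the $\beta_{k,i}$ to its follower. \hfill$\square$

\section{Impossibility of $(L_2,\ell_\infty)$ string stability, even with communication}\label{sec:inf}

When each vehicle has its own disturbance budget, the disturbance can spend these budgets one after the other. We show that it can also make the effects accumulate on a single vehicle.\vspace{2mm}

\noindent\textbf{Theorem 3:} \emph{Let $N\ge4$ and $\delta>0$. Every connected controller satisfies
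$$\Gamma_\infty(\delta)\ge\sqrt{\frac{\lfloor\log_2N\rfloor-1}{2000}} .$$
Every local controller of range $m$ satisfies the same bound divided by $\sqrt{2m+1}$. Conversely, the connected controller \eqref{eq:ctrl} has $\Gamma_\infty\le C\sqrt{\ln N}$.}\vspace{2mm}

\noindent\emph{Proof:} For the lower bound, we first build an auxiliary run with $d=w=0$ and large gap-reading errors $F_j$. Write $\xi_j$ for its positions, now with $\xi_0=0$, and $\gamma_j=\xi_{j-1}-\xi_j+F_j$ for its gap readings. The \emph{load} of vehicle $j$ at time $t$ is $\int_0^t(\gamma_j^2+\dot\xi_j^2)$.

The run proceeds in consecutive rounds, starting with the block of the first $2^{\lfloor\log_2N\rfloor}$ vehicles. A round with block $I=\{c-L+1,\dots,c+L\}$, $L\ge2$, lasts a time $L$. Measuring $t$ from its start, set
$$F_{c+1}(t)=f(t)=A\sin^2(\pi t/L),\qquad A^2=\delta^2L/56,$$
and $F_j=0$ for the other vehicles. Let $\psi_j(t)=(1-|j-c-1|/L)_+\sin(2\pi t/L)$. Summation and integration by parts eliminate $\xi$ and give
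$$\sum_{j\in I}\int_0^L\big[\gamma_j\dot\psi_j+\dot\xi_j(\psi_{j+1}-\psi_j)\big]dt=\int_0^Lf\dot\psi_{c+1}\,dt=-\frac{\pi A}2 .$$
Also $\sum_{j\in I}\int_0^L[\dot\psi_j^2+(\psi_{j+1}-\psi_j)^2]\,dt\le4\pi^2+1$. By the Cauchy--Schwarz inequality, the total load of $I$ increases by at least $A^2/17$ during the round. Its mean load thus increases by at least $\delta^2/2000$.

At the end of the round, keep as next block a half of $I$ with the larger mean load, and \emph{discard} the other half. By causality, later rounds do not alter the loads already accumulated. After $\lfloor\log_2N\rfloor-1$ rounds two vehicles remain, and we set $F=0$ from then on. One of these two has load at least $(\lfloor\log_2N\rfloor-1)\delta^2/2000$.

We now produce the same readings by disturbing, in each round, only the half that is discarded at its end. On that half let
$$z_j=\frac{j-c+L-1}{L-1}\,f\quad\text{(front half)},\qquad\text{or}\qquad z_j=-\frac{c+L-j}{L-1}\,f\quad\text{(rear half)},$$
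and let $z_j=0$ elsewhere. Both $z_j$ and $\dot z_j$ vanish at the ends of each round. With
$$d_j=\ddot z_j,\qquad w_j=-\dot z_j,\qquad n_j=F_j+z_j-z_{j-1},$$
the closed-loop solution is $x=\xi+z$, with readings $(\gamma_j,\dot\xi_j)$. In both cases $n_j$ vanishes outside the discarded half, and $|n_j|\le|f|/(L-1)$ inside it. Each vehicle is discarded at most once, so
$$\Vert\nu_j\Vert^2\le\frac{A^2}L\Big(\frac32+\frac{\pi^2}2+\frac{\pi^4}2\Big)\le\delta^2 .$$
The two remaining vehicles have exact readings, so their loads are true output energies. This proves the first bound.

For a local controller, give every observer of vehicle $j$ the same error $(n_j,w_j,0)$, and repeat the argument with $\delta/\sqrt{2m+1}$ in place of $\delta$.

For the upper bound, let $E(Z,s)=\sum_kE_k(s)Z^k$ be any of the six transfer functions from $(d,n,w)$ to $(g,v)$ given by \eqref{eq:cl}. We have $|E|\le18$. For fixed $s$, it is a rational function of degree at most $3$ in $\sqrt{1-Z}$, and $Z\mapsto\sqrt{1-Z}$ is injective on the unit disc. So $E(\cdot,s)$ is constant or takes each value at most three times. The area formula gives
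$$\pi\sum_kk|E_k(s)|^2=\int_{|Z|<1}|\partial_ZE|^2\le3\pi\cdot18^2 .$$
Hence $\sum_k(k+1)|E_k(s)|^2\le4\cdot18^2$. For any input $\phi$, the Cauchy--Schwarz inequality then gives
$$\Big|\sum_{k=0}^{i-1}E_k(s)\phi_{i-k}(s)\Big|^2\le4\cdot18^2\sum_{k=0}^{i-1}\frac{|\phi_{i-k}(s)|^2}{k+1}.$$
Integrating along vertical lines and letting $\mathrm{Re}\,s$ tend to $0$, we obtain $\Vert E\phi\Vert_\infty^2\le C(1+\ln N)\Vert\phi\Vert_\infty^2$. \hfill$\square$

\section{Conclusion}

Once both gap and speed sensors make errors, access to absolute speed no longer gives strong string stability of the true gaps and speeds under local control. In the $(L_2,\ell_2)$ sense the obstacle is the locality of the information. It affects every controller of fixed range, including those with noisy messages whose energy is counted, and it disappears with $O(\ln N)$ error-free, instantaneous signals per link. In the $(L_2,\ell_\infty)$ sense even full communication leaves an amplification of exact order $\sqrt{\ln N}$.

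The constants in our lower bounds are small, so these bounds decide whether uniformity in $N$ is possible and give no useful numerical limit for short platoons. Three questions remain open. The first is the exact growth of the optimal local $(L_2,\ell_2)$ amplification, between $(\ln N)^{1/3}$ and $\ln N$. The second is whether Theorem 1 persists with exact speed sensors, since our proof uses their errors in an essential way. The third is whether Theorem 2 extends to links with finite bit rate and delay.

\end{document}
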